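# Systematic Bias of the Gibbs and Hit-and-Run Samplers with Completely Uniform Random Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a random-number stream that is uniform in every dimension (completely uniformly distributed, or CUD) guarantees correct long-run averages from the Gibbs and Hit-and-Run samplers. Both samplers use the inverse transformation, and the target is uniform on a convex body.

It does not. In every sufficiently high dimension, and for every ε > 0, there is a parallelepiped on which the Gibbs sampler is uniformly ergodic and yet, from each interior starting point, some CUD stream holds it in a set of probability ε for a fraction at least 1 − ε of the time. On the cube of sufficiently high dimension, a single CUD stream makes Hit-and-Run inconsistent from every starting point. The cause is instability: with the stream held fixed, infinitesimal changes of the state grow exponentially. The bad streams are constructed adversarially.

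We also obtain positive results. On every planar convex body and every ellipsoid, Hit-and-Run is consistent for all CUD streams. On any convex body, a known modification with one extra state variable makes both samplers consistent in probability for all CUD streams, provided the starting state has a density.

**Keywords:** common random numbers, completely uniformly distributed sequence, Lyapunov exponent, Markov chain, quasi-Monte Carlo, random-number generator, systematic bias.

## 1 Introduction

A Markov chain sampler estimates $\int_S h(x)f(x)\,dx$ by averaging $h$ along a run. Its convergence theorems assume independent uniform random numbers. The numbers actually used come from a generator, which is commonly judged by the uniformity of its consecutive $m$-tuples. The strongest requirement of this kind is equidistribution for every $m$, and a stream that meets it is called completely uniformly distributed (CUD).

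Chen and Schmeiser [1992, Section 5.1] report Gibbs runs that disagreed with known limits until the generator was changed. They point to a lack of multidimensional uniformity, and they suggest that the more involved transformations of the Hit-and-Run (H&R) sampler may protect it. This raises the question of whether any amount of uniformity protects either sampler.

For finite state spaces CUD streams suffice (Chentsov [1967], Owen and Tribble [2005]). Chen, Dick and Owen [2011] extend this to continuous state spaces when the update is regular and either has a coupling region or contracts. Dick, Rudolf and Zhu [2016] prove that good streams exist for uniformly ergodic chains. These results underlie Markov chain quasi-Monte Carlo; see Owen [2026, Section 9.2]. For normal targets, runs that share a stream do approach each other (Neal [2017] for the Gibbs sampler; Bou-Rabee, Eberle and Oberdörster [2024] for H&R). To our knowledge it was not known whether the coupling and contraction hypotheses can be dropped for these two samplers. We show that they cannot, even for uniform distributions on affine images of a cube.

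In Section 2 we define the samplers as functions of the stream. In Section 3 we give conditions under which instability produces systematic bias.

In Section 4 we prove that H&R is unstable on cubes of high dimension, and that some CUD stream makes it inconsistent there. The Gibbs sampler is consistent on the cube for every CUD stream, so H&R can be the more sensitive of the two.

In Section 5 we construct high-dimensional parallelepipeds on which a CUD stream makes the Gibbs sampler almost completely wrong. A coordinate that should be uniform on $(0,1)$ spends nearly all its time near 1.

In Section 6 we prove that H&R has no such failure on planar convex bodies or on ellipsoids. In Section 7 we show that a modification due to Murray and Elliott [2012] and Neal [2012] repairs both samplers on convex bodies when the start is random.

## 2 The Gibbs and Hit-and-Run Samplers

Let $S\subset R^k$, $k\ge2$, be compact and convex with nonempty interior, and let $\pi$ be the uniform distribution on $S$. For $x\in S$ and $v\ne0$, write $\{t:x+tv\in S\}=[-t_-,t_+]$. The *move* along $v$ with the number $u\in[0,1]$ is

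$$x\mapsto x+\big(ut_+-(1-u)t_-\big)v. \tag{2.1}$$

This is the inverse transformation for the uniform distribution on the chord. A *stream* is a sequence of numbers in $(0,1)$.

**Algorithm Gibbs Sampler**

- step 0. Choose $X_0\in S$.
- step 1. For $l=1,\dots,k$, read one number and move along the coordinate vector $e_l$.
- step 2. Record the point and go to step 1.

**Algorithm Hit-and-Run Sampler**

- step 0. Choose $X_0\in S$.
- step 1. Read $k$ numbers and apply the standard normal quantile function to each, obtaining $g\in R^k$.
- step 2. Read one number and move along $g$. (Stay if $g=0$.)
- step 3. Record the point and go to step 1.

Write $X_i=\varphi(X_{i-1},U_i)$, where $U_i$ is the vector of numbers read in iteration $i$, and write $X_n=\varphi_n(X_0)$. A run is *consistent* if $n^{-1}\sum_{i\le n}h(X_i)\to\int h\,d\pi$ for every continuous $h$. Probabilities refer to an i.i.d. uniform stream, and $P$ denotes the resulting transition kernel.

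We use two facts about CUD streams.

- The $m$-tuples that begin at every $s$-th position are also equidistributed (Knuth [1998, Section 3.5, Theorem C]). Hence their averages converge correctly for bounded, almost everywhere continuous functions.
- An i.i.d. stream is almost surely CUD, and it stays CUD when numbers are inserted at a set of positions of density zero.

If $S$ is a box, then $t_+$ and $t_-$ are minima of affine functions of $x$. Let $I$ and $J$ be the coordinates that attain these minima. The move is continuous and piecewise affine in $x$, with linear part

$$\xi\mapsto\xi-\alpha v,\qquad \alpha=u\,\frac{\xi_I}{v_I}+(1-u)\,\frac{\xi_J}{v_J}. \tag{2.2}$$

Let $D_n(x)$ be the linear part of $\varphi_n$ at $x$. We write $\log^-t=\max(-\log t,0)$. The positive constants $c$ and $C$ may change from line to line.

## 3 Instability and Systematic Bias

In this section $S$ is a box, and an iteration is a fixed number of moves whose directions do not depend on the current point. Let $V\ne\{0\}$ be a subspace containing every difference $\varphi(x,U)-\varphi(x',U)$.

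**Assumption A:**

- (A1) The chain is uniformly ergodic.
- (A2) For unit $\xi\in V$, $E\max_A(\log^-|A\xi|)^2\le C$, where $A$ runs over the linear parts of the pieces of $\varphi(\cdot,U)$.
- (A3) For some $\lambda>0$ and almost every $x$, $\sup_{\xi\in V,|\xi|=1}\Pr(|D_n(x)\xi|<e^{\lambda n})\to0$.

Let $d(x,U)$ be bounded and continuous in $x$, with $E\,d(x,U)=0$ for every $x$. For a segment $\sigma\subset S$, let $\Delta_\sigma(U)$ be the difference between the averages of $d(\cdot,U)$ over the two halves of $\sigma$.

**Assumption B:** There is $\beta>0$ such that, for every small $r>0$, some set $S_r$ with $\pi(S_r)\ge\beta$ satisfies $\inf_\sigma E|\Delta_\sigma|>0$. The infimum is over segments parallel to $V$ that meet $S_r$ and have length in $[r/2,r]$.

For each fixed $x$, the sum $M_n(x)=\sum_{i=1}^n d(\varphi_{i-1}(x),U_i)$ is a martingale. Under these assumptions, a starting point chosen with knowledge of the stream gives it a drift.

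**Proposition 3.1** *Under Assumptions A and B, $\liminf_n n^{-1}E\max_xM_n(x)>0$.*

Proof: See Appendix A. ■

Solutions that depend on the future noise are familiar in random dynamics (Arnold [1998]). Our proof follows short segments in the manner of the growth lemmas for billiards (Chernov and Markarian [2006]).

We next turn such a drift into a stream. For $a(x,U)$ bounded and continuous in $x$, let

$$A_n=\max_x\sum_{i=1}^n a(\varphi_{i-1}(x),U_i).$$

This process is subadditive. By Kingman [1968], $A_n/n$ converges in $L^1$ to $\gamma=\inf_nEA_n/n$. Under Assumptions A and B, Proposition 3.1 gives $\gamma>0$ whenever

$$a(x,U)=d(x,U)+F(x)-F(\varphi(x,U))\quad\text{with }F\text{ bounded}. \tag{3.1}$$

**Lemma 3.1** *Suppose that suitable numbers take any interior point to any other in a bounded number of iterations. Fix an interior start and an integer $W\ge1$. Cut an i.i.d. stream into blocks of $W,2W,3W,\dots$ iterations. Before each block, insert boundedly many iterations that lead to an interior point at which that block's sum of $a$ is within 1 of its maximum. Then almost surely the new stream is CUD, and the long-run average of $a$ is $\gamma$.*

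Proof: The insertions have density zero. The block maxima are independent, and the $i$-th is $O(i)$ with mean $(\gamma+o(1))iW$. The first $i$ blocks have total length of order $i^2$, so Kolmogorov's strong law applies. ■

## 4 The Hit-and-Run Sampler on the Cube

Let $S=[0,1]^k$ and $V=R^k$. A move changes $\xi$ to $\xi-\alpha g$. In high dimension $g$ is nearly orthogonal to $\xi$, which tends to lengthen $\xi$. But $\alpha$ depends on $g$ and can be very small, so the cross term must be compared with the gain precisely.

**Lemma 4.1** *There is an absolute constant $c>0$ such that, for all large $k$, every interior $x$ and every unit $\xi$,*

$$E\log|\xi-\alpha g|^2\ \ge\ \frac{E\,\xi_I^2}{300}-e^{-ck}.$$

Proof: Let $Z=\langle\xi,g\rangle$ and $s=E\xi_I^2$, and let $\mathcal G$ be generated by $(I,J,g_I,g_J)$. We first show that

$$E\big(E[Z\mid\mathcal G]^2\big)\le4E[\xi_I^2g_I^2]. \tag{4.1}$$

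The argument resembles the decision-tree inequality of O'Donnell and Servedio [2007].

Given $\mathcal G$, each remaining coordinate $g_l$ is restricted only by the condition $x_l+tg_l\in(0,1)$ for $t\in[-t_-,t_+]$. The coordinates are therefore conditionally independent. With $m_l=E[g_l\mid\mathcal G]$, this gives $E\,m_lm_j=E\,g_lg_j=0$ for $l\ne j$.

Now fix all coordinates but $g_l$. The values of $g_l$ for which $l\notin\{I,J\}$ form an interval $T$ containing 0. The conditional mean of $m_l^2$ is

$$\frac{E[N;T]^2}{\Pr(T)}+E[N^2;T^c],$$

where $N$ is standard normal. The first term is at most the second, as two cases show.

- If $\Pr(T)\ge1/2$, apply Cauchy–Schwarz to $E[N;T]=-E[N;T^c]$.
- If $\Pr(T)<1/2$, the first term is at most $E[N^2;T]$. Integration by parts gives $E[N^2;T]\le\Pr(T)$, because $0\in T$. Hence $E[N^2;T]<1/2<E[N^2;T^c]$.

Thus $Em_l^2\le2E[g_l^2;\,l\in\{I,J\}]$. Multiply by $\xi_l^2$ and sum. Since $g\mapsto-g$ exchanges $I$ and $J$, (4.1) follows.

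Put $B=1+k\alpha^2/2$, $\theta=1-1/B$ and $y=2\alpha Z/B$. On the event $\{|g|^2\ge k/2,\ |Z|\le\sqrt k/4\}$,

$$|\xi-\alpha g|^2\ge B(1-y),\qquad y^2=\frac{8\theta Z^2}{kB}\le\frac{\theta(1-\theta)}2 .$$

Since $\log B\ge\theta$, and $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$, we have $\log|\xi-\alpha g|^2\ge\theta/2-y$ on this event.

The complementary event has exponentially small probability. We always have

$$|\xi-\alpha g|\ge\sin\angle(\xi,g), \tag{4.2}$$

and both $\log\sin\angle(\xi,g)$ and $\theta/2-y$ have bounded second moments. Therefore

$$E\log|\xi-\alpha g|^2\ge\tfrac12E\theta-Ey-O(e^{-ck}).$$

The factor $2\alpha/B$ depends only on $u$ and $\mathcal G$, and its square is at most $8\theta/k$. Use $ab\le ka^2/32+8b^2/k$, then (4.1), and then truncate $g_I^2$ at $10^{-4}k$. This gives

$$Ey\le\tfrac14E\theta+\tfrac{32}kE[\xi_I^2g_I^2]\le\tfrac14E\theta+0.0032\,s+O(e^{-ck}).$$

Finally, $\alpha$ is affine in $u$ and equals $\xi_I/g_I$ at $u=1$. So $|\alpha|\ge|\xi_I/g_I|/2$ for a set of $u$ of measure at least $1/4$. For such $u$, $\theta\ge\xi_I^2/9$ whenever $g_I^2\le k$. Hence $E\theta\ge s/36-O(e^{-ck})$. The lemma follows because $1/144-0.0032>1/300$. ■

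**Theorem 4.1** *There is $k_0$ such that H&R on $[0,1]^k$ is unstable for each $k\ge k_0$. That is, for some $\lambda>0$ and every interior $x$,*

$$\sup_{|\xi|=1}\Pr\big(|D_n(x)\xi|<e^{\lambda n}\big)\to0 .$$

Proof: Let $q(x)=\min_l\Pr(I=l)$ and $\mu(x)=\frac12\big(q(x)/300-e^{-ck}\big)$. By Lemma 4.1, the $i$-th increment of $\log|D_n\xi|$ has conditional mean at least $\mu(X_{i-1})$.

The cube $[k^{-1/4},1-k^{-1/4}]^k$ has volume at least $\exp(-3k^{3/4})$ for large $k$. From any of its points, $I=l$ if $g_l>k^{3/8}$ and all other $|g_j|$ are less than $k^{1/8}$. So $q\ge\exp(-k^{3/4})$ there. It follows that $\int\mu\,d\pi>0$ for large $k$.

Each increment lies between $\log\sin\angle(\xi,g)$ and $\log(1+|g|/\min_l|g_l|)$, where $\xi$ is the current vector. The martingale part of $\log|D_n\xi|$ therefore has variance $O(n)$, uniformly in the initial vector. The chain is uniformly ergodic, because its transition density is bounded below (Smith [1984]). Thus $n^{-1}\sum_{i<n}\mu(X_i)\to\int\mu\,d\pi$ in probability. Take $\lambda=\frac12\int\mu\,d\pi$. ■

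**Theorem 4.2** *For $k\ge k_0$ there are a continuous function $h$ on $[0,1]^k$, a constant $\gamma>0$ and a CUD stream such that, from every starting point, H&R satisfies*

$$\frac1n\sum_{i=1}^nh(X_i)\to\int h\,d\pi+\gamma .$$

Proof: Assumption A holds by uniform ergodicity, (4.2) and Theorem 4.1. Let $d(x,U)$ be the first coordinate of $\varphi(x,U)-E\varphi(x,U)$.

For Assumption B take $S_r=[1/3,2/3]^k$ and $r\le1/12$. Let $\xi$ be the vector joining the ends of $\sigma$. If $|g_j|<|g_l|/3$ for all $j\ne l$, then $I=J=l$ on all of $\sigma$. On that event,

$$\Delta_\sigma=\tfrac12\big(\xi_1-\xi_lg_1/g_l\big)-b,$$

where $b$ depends only on $\sigma$. For $l=1$ the first term vanishes. For the index $l\ge2$ with the largest $|\xi_l|$, its absolute value exceeds $c|\xi|$ with probability at least $c$, where $c$ depends only on $k$. So $E|\Delta_\sigma|\ge c|\xi|$, and Assumption B holds.

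Let $h(x)$ be the first coordinate of $x-E\varphi(x,U)$. It is continuous, $\int h\,d\pi=0$, and $a=h$ satisfies (3.1) with $F(x)=x_1$. Hence $\gamma>0$.

The number $1/2$ produces a zero coordinate of $g$. So $k$ inserted iterations can move along $e_1,\dots,e_k$ and send the whole cube to any chosen interior point. Lemma 3.1 now gives one stream that works for every start. ■

## 5 The Gibbs Sampler on a Parallelepiped

**Theorem 5.1** *There is $k_1$ with the following property. For every $k\ge k_1$ and $\varepsilon\in(0,1)$ there are a parallelepiped $S\subset R^k$ and a coordinate $x_*$ such that:*

1. *The Gibbs sampler on $S$ is uniformly ergodic, and $x_*$ is uniform on $(0,1)$ under $\pi$.*
2. *For every interior starting point, some CUD stream gives*
$$\liminf_n\ \frac1n\,\#\{i\le n:X_{i,*}>1-\varepsilon\}\ge1-\varepsilon .$$

The construction places a long, typical list of H&R directions inside one Gibbs sweep. One further coordinate then accumulates the resulting small bias.

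### 5.1 Choosing the directions

Fix $p\ge\max(k_0,3)$. Let $g_1,\dots,g_m\in R^p$ have nonzero coordinates. Let $D(y,u)$ be the $(p,p)$ entry of the linear part at $y$ of the $m$ successive moves along these vectors in $[0,1]^p$. For indices $i_1,\dots,i_m$, put

$$\Pi_j\xi=\xi-\frac{\xi_{i_j}}{g_{j,i_j}}\,g_j.$$

Call a vector *separated* if its coordinates are pairwise distinct.

**Lemma 5.1** *There are $m$ and $g_1,\dots,g_m$ such that:*

- *(a) $E\log|D(y,u)|>0$ for uniform $y$ and $u$.*
- *(b) $|g_{m,p}|<\max_l|g_{m,l}|$.*
- *(c) For every choice of indices, $\Pi_m\cdots\Pi_{j+1}g_j$ is separated for each $j<m$. The vector $\Pi_m\cdots\Pi_1e_p$ is separated if some $i_j=p$, and equals $e_p$ otherwise.*

Proof: Take the $g_j$ independent and standard normal, with $g_m$ conditioned on (b). Applied to a vector independent of $g_j$, the map $\Pi_j$ fixes it if its $i_j$-th coordinate is zero. Otherwise the image is almost surely separated. So (c) holds almost surely. It remains to prove (a) on average over the $g_j$.

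Let $\xi^j$ be the image of $e_p$ under the linear part of the first $j$ moves, and let $\Psi(\xi)=\min_{l<p}|(\xi_l,\xi_p)|$. In the plane, $|a-\alpha b|\ge\max(|a|,|\alpha b|)\sin\angle(a,b)$. Therefore

$$\Psi(\xi^j)\ge\vartheta_j\max\big(\Psi(\xi^{j-1}),\,|\xi^j-\xi^{j-1}|\big), \tag{5.1}$$

where

$$\vartheta_j=\min_{l<p}\ \frac{|(g_{j,l},g_{j,p})|}{|g_j|}\,\sin\angle\big((\xi_l^{j-1},\xi_p^{j-1}),(g_{j,l},g_{j,p})\big).$$

The second moment of $\log\vartheta_j$ is bounded in terms of $p$ alone.

By (b), the last chord cannot join the two facets with index $p$. So $D$, an affine function of $u_m$, has at one endpoint the value $\xi_p^{m-1}-\xi_l^{m-1}g_{m,p}/g_{m,l}$ for some $l<p$. This is at least $\vartheta_m\Psi(\xi^{m-1})$ in absolute value. Every affine function $Q$ of a uniform variable satisfies

$$\Pr\big(|Q|<t\max(|Q(0)|,|Q(1)|)\big)\le4t. \tag{5.2}$$

Hence $|D|\ge\vartheta'\Psi(\xi^{m-1})$, where $\log^-\vartheta'$ also has a bounded second moment. Since $\Psi(e_p)=1$, (5.1) gives $\|\log^-|D|\|_2\le Cm$.

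Let $L=\lfloor\sqrt m\rfloor$. By Theorem 4.1, with probability tending to one, $|\xi^{m-1}|$ is at least both $e^{\lambda(m-1)}$ and $2|\xi^{m-1-L}|$. Then $|\xi^j-\xi^{j-1}|\ge e^{\lambda(m-1)}/(2L)$ for some $j$ with $m-L\le j<m$.

Apply (5.1) from that $j$ onward. The logarithms of the factors involved have total size $O(L)$ in mean, so $\log|D|\ge\lambda m/2$ with probability tending to one. With the $L^2$ bound, this gives $E\log|D|\ge\lambda m/2-o(m)$. ■

Fix these vectors. Consider the box of points

$$(y,w,z)\in[0,1]^p\times[0,R]^{m-1}\times[0,R'],$$

and let a *sweep* move along the following directions in order:

$$v_j=(g_j,e_j,0)\ \ (j<m),\qquad v_m=(g_m,0,0),\qquad v_*=(e_1+e_2,0,1),\qquad(e_l,0,0)\ \ (l<p).$$

These $m+p$ vectors form a basis. In that basis, with $v_*$ scaled by $R'$, the box is a parallelepiped and the sweep is a Gibbs iteration. The coordinate belonging to $v_*$ is $x_*=z/R'$.

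The move along $v_*$ changes only $y_1$, $y_2$ and $z$, and the later moves overwrite $y_1$ and $y_2$. So $(y,w)$ evolves as if that move were absent. We call $(y,w)$ the *core*. For the core we take $V=\{\xi:\xi_1=\dots=\xi_{p-1}=0\}$, and we write its vectors as $(\xi_p,\xi_w)$.

### 5.2 Instability of the core

Let $R>b:=\max_j1/\|g_j\|_\infty$. The *type* of a sweep is the list of the index pairs $(I,J)$ of its first $m$ moves. Each pair contains a $y$-index, and the last contains a $y$-index other than $p$. A type is *special* if its $j$-th pair contains $w_j$ for every $j<m$ and its last pair contains $y_p$.

Special sweeps have positive probability under $\pi$. To obtain one, take $y_p$ small, the other $y_l$ near $1/2$, and the $w_j$ and the first $m-1$ displacements much smaller than $y_p$.

For $\xi\in V$, let $\xi^\circ$ be its image under the linear part of the first $m$ moves, and let $\xi'$ be its image under the whole core sweep. For a fixed type, (2.2) defines these as polynomials on $[0,1]^m$ that are affine in each $u_j$ and do not involve $R$.

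**Lemma 5.2** *For every type, $\xi\in V$ and $t>0$, the events*

$$|\xi'|<t|\xi|,\qquad|\xi_p'|<t|\xi_p|$$

*each have probability at most $Ct^{1/m}$. For special types the same holds for*

$$|\xi_p'|<t|\xi|,\qquad|\xi_1^\circ-\xi_2^\circ|<t|\xi| .$$

*The constant $C$ does not depend on $R$.*

Proof: Apply (5.2) one variable at a time, starting from a vertex of $[0,1]^m$. A polynomial that is affine in each variable is then smaller in absolute value than $t$ times its largest absolute vertex value with probability at most $4mt^{1/m}$. There are finitely many types, so it suffices to examine vertices.

A vertex selects one index from each pair. Select $y$-indices throughout, with $i_m\ne p$. The vectors in Lemma 5.1(c) have $i_m$-th coordinate zero, so their $p$-th coordinates are nonzero. At this vertex, $\xi_p'$ is a nonzero multiple of $\xi_p$, and $\xi_w'-\xi_w$ depends only on $\xi_p$. This linear map is invertible on $V$, which proves the first two bounds.

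For a special type, change the $j$-th selection to $w_j$. The $y$-part of $\xi^\circ$ becomes $-\xi_{w_j}\Pi_m\cdots\Pi_{j+1}g_j$ plus a term depending only on $\xi_p$. So the vertex values of $\xi_p'$ cannot all vanish unless $\xi=0$, and their maximum is at least $c|\xi|$.

Repeat this argument with $i_m=p$. All the vectors in (c) are now separated, so the same conclusion holds for $\xi_1^\circ-\xi_2^\circ$. ■

**Lemma 5.3** *The core and the full chain are uniformly ergodic. Any two interior points of the core are joined by a bounded number of sweeps. For large $R$, the core satisfies Assumption A.*

Proof: Every point can be brought into a fixed compact subset of the interior as follows.

1. Center $y_1,\dots,y_{p-1}$.
2. Move a little along $\pm v_m$ to free $y_p$ from the boundary.
3. Make much smaller moves along each $\pm v_j$, and along $\pm v_*$ in the full chain.

A sweep can make any one move and idle through the others, and moves can be undone. This proves the second claim.

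A sweep is jointly continuous in the point and the numbers. By compactness, some compact subset of the interior is reached in a fixed number of sweeps, with probability bounded below. On compact subsets of the interior, the transition density is bounded below near the diagonal. Chaining these bounds gives Doeblin's condition, and hence the first claim and (A1).

Condition (A2) follows from Lemma 5.2.

For (A3), follow $\log|\xi_p|$, with its increments truncated above at a constant exceeding $\sup\log|D|$. If every $w_j$ lies in $(b,R-b)$, no $w$-facet is met and the increment is $\log|D(y,u)|$. In all cases its negative part has a bounded second moment, by Lemma 5.2.

The conditional mean of the increment is thus at least a bounded function $\mu(y,w)$, equal to $E_u\log|D(y,u)|$ on the inner region and to $-C$ elsewhere. By Lemma 5.1(a), $\int\mu\,d\pi>0$ for large $R$. As in Theorem 4.1, $|\xi_p|$ grows by an exponential factor with probability tending to one. This holds uniformly in the start and in $\xi$ with $\xi_p\ne0$.

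It remains to treat unit vectors with small $\xi_p$. The first special sweep occurs at an almost surely finite time that does not depend on $\xi$. By the first and third bounds of Lemma 5.2, $|\xi_p|\ge t$ just after this sweep, with probability tending to one as $t\to0$, uniformly in $\xi$. The previous paragraph applies from then on. ■

### 5.3 Amplifying the bias

Proof of Theorem 5.1: Fix $R$ as in Lemma 5.3. Let $y^\circ$ be the value of $y$ after the first $m$ moves, and let $u_*$ be the number used for $v_*$. If $z$ were unconstrained, the sweep would add to it

$$a=\tfrac12(1-y_1^\circ-y_2^\circ)+\big(u_*-\tfrac12\big)\big(1-|y_1^\circ-y_2^\circ|\big).$$

Both $a$ and the actual change in $z$ lie in $[-1,1]$. When $z\le R'-1$ the actual change is at least $a$, because the facet $z=0$ can only shorten $t_-$.

The function $\bar a(x)=E\,a(x,U)$ on the core has stationary mean zero. So $F=\sum_{n\ge0}P^n\bar a$ is continuous, and $d=a+F\circ\varphi-F$ has mean zero at every $x$.

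We check Assumption B. The number $u_*$ enters $d$ only through the second term of $a$. Hence $E|\Delta_\sigma|$ is at least one quarter of the expected absolute difference between the averages of $|y_1^\circ-y_2^\circ|$ over the halves of $\sigma$.

Let $4\beta$ be the stationary probability of a special sweep. Consider the event that the sweep has one special type on the whole ball of radius $r$ about $x$, and that $y_1^\circ-y_2^\circ$ has one sign there. For small $r$ its stationary probability is at least $2\beta$. So it has probability at least $\beta$ for all $x$ in a set $S_r$ of measure at least $\beta$. On this event the absolute difference of averages is $|\xi_1^\circ-\xi_2^\circ|/2$, where $\xi$ joins the ends of $\sigma$. The last bound of Lemma 5.2 now gives Assumption B.

Thus the constant $\gamma$ of Section 3 satisfies $0<\gamma\le1$. It does not depend on $R'$.

Put $\eta=\varepsilon\gamma/2$. Choose $W$ with $E|A_W-\gamma W|\le\eta W$, and put $R'=4W/\varepsilon$. Use the stream of Lemma 3.1, and divide its blocks into windows of $W$ sweeps.

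In each window let $s$ be the sum of $a$, and let $e=\max(\gamma W-s,0)$. We have $s\le A_W$, where $A_W$ is computed from that window's numbers. So

$$e\le|\gamma W-A_W|+(A_W-s).$$

The variables $A_W$ of different windows are i.i.d., and $s$ has long-run average $\gamma W$. The upper long-run average of $e$ is therefore at most $2\eta W$.

Let $\zeta=\min(z,R'-2W)$. Its change over a window depends on where the window starts:

- If $z>R'-W$, then $\zeta$ does not change.
- If $z\le R'-W$, then $\zeta$ changes by at least $-e$.
- If $z\le R'-3W$, then $\zeta$ changes by at least $\gamma W-e$.

Now $\zeta$ is bounded, and the inserted sweeps have density zero. So the windows that start with $z\le R'-3W$ have upper density at most $2\eta/\gamma=\varepsilon$. Throughout every other window, $z>R'-4W=(1-\varepsilon)R'$.

This proves the theorem for $k_1=m+p$. For larger $k$, take the product with unit intervals. ■

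**Comment 5.1:** The streams in Theorems 4.2 and 5.1 are built for the sampler and the region. The theorems show that uniformity alone cannot justify a generator; they do not show that any generator in use fails. The dimensions given by the proofs are very large, and we have not estimated the size of the H&R bias.

## 6 Planar Regions and Ellipsoids

Neither high dimension alone nor flat facets alone cause the failure of H&R.

**Theorem 6.1** *Let $S$ be any convex body in $R^2$, or an ellipsoid in any dimension. For H&R with an i.i.d. stream, $\operatorname{diam}\varphi_n(S)\to0$ almost surely. With any CUD stream, H&R is consistent from every starting point.*

The passage from a negative Lyapunov exponent to global contraction follows a known pattern (see Baxendale [1991]). The sign of the exponent comes from an inequality for Hilbert's norm, $\psi_x(v)=1/t_+(x,v)+1/t_-(x,v)$.

**Lemma 6.1** *Suppose that a move along $v$ ends at an interior point $x$, and that the boundary has unique normals at both ends of the chord. Then the derivative of the move is $\xi\mapsto\xi-\ell(\xi)v$, where $\ell$ is linear and $|\ell(\xi)|\le\psi_x(\xi)/\psi_x(v)$.*

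Proof: Let $n_\pm$ be the outward normals. Differentiating (2.1) gives

$$\ell(\xi)=u\frac{\langle n_+,\xi\rangle}{\langle n_+,v\rangle}+(1-u)\frac{\langle n_-,\xi\rangle}{\langle n_-,v\rangle},\qquad u=\frac{t_-(x,v)}{t_+(x,v)+t_-(x,v)} .$$

The points $x\pm t_\pm(x,\xi)\xi$ lie in $S$, and hence in the supporting half-spaces. Therefore

$$\frac{\langle n_\pm,\xi\rangle}{\langle n_\pm,v\rangle}\le\frac{t_\pm(x,v)}{t_\pm(x,\xi)}.$$

Substituting gives $\ell(\xi)\le\psi_x(\xi)/\psi_x(v)$. Now replace $\xi$ by $-\xi$. ■

Proof of Theorem 6.1: Call a direction *regular* if it is not parallel to a segment of the boundary. In both cases almost every direction is regular. At a regular direction the move is jointly continuous in $(x,v,u)$, because the line either meets the interior or meets $S$ in a single point.

*Squeezing.* We show that, with positive probability, finitely many iterations map all of $S$ into any given interior ball.

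Let a linear function $G$ have a unique maximizer $z$ on $S$, and let $b<G(z)$. A move with $u=1$ and $G(v)>0$ either increases $G$ or leaves the point fixed. Each point of $\{G\le b\}$ has a neighborhood on which some regular move of this kind increases $G$. By compactness, one finite list of such moves increases $G$ by a fixed amount on all of $\{G\le b\}$.

Repeating the list maps $S$ into $\{G>b\}$, which is an arbitrarily small neighborhood of $z$. One more move takes this neighborhood into the ball. By continuity, nearby streams do the same.

*Ellipsoids.* After an affine map $S$ is the unit ball, and the direction law still has full support. Lift $x$ to the point $(x,\sqrt{1-|x|^2})$ on the sphere. A move replaces the component of the lift in the plane spanned by $v$ and $e_{k+1}$ by a vector of the same length, whose direction depends only on $(v,u)$. Distances between lifts therefore never increase. Arbitrarily tight squeezes occur almost surely, so the diameter tends to zero.

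*Planar bodies.* Take a stationary run with unit directions $v_n$. Label a line parallel to $v_n$ by $\det(v_n,x)$, where $x$ is any of its points. Iteration $n$ maps the label of the line it uses to the label of the next line. Taking $\xi=v_{n+1}$ in Lemma 6.1 shows that this map has derivative $\ell_n(v_{n+1})$.

The variables $X_n$, $v_n$ and $v_{n+1}$ are independent. Hence

$$E\log|\ell_n(v_{n+1})|<E\log\psi_{X_n}(v_{n+1})-E\log\psi_{X_n}(v_n)=0.$$

The inequality is strict because $\ell_n$ vanishes in some direction. The terms on the right are finite, because $1/\operatorname{diam}S\le\psi_{X_n}\le2/\rho_n$ on unit vectors, where $\rho_n$ is the distance from $X_n$ to the boundary.

Let $\Lambda_n$ be the Lipschitz constant of the label map within distance $\epsilon\rho_n$ of the label of $X_n$. For $\epsilon\le1/2$, each of these lines contains a point at depth at least $\rho_n/2$, so $\Lambda_n\le2\operatorname{diam}S/\rho_n$. As $\epsilon\downarrow0$, $\Lambda_n$ decreases to $|\ell_n(v_{n+1})|$ almost surely. Thus $E\log\Lambda_n<0$ for some $\epsilon$.

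By the ergodic theorem, $\Lambda_1\cdots\Lambda_n$ decays exponentially, while $n^{-1}\log\rho_n\to0$. By induction, the images of a small enough disc about $X_0$ stay within these ranges of labels, and their diameters tend to zero. So some fixed interior disc shrinks to a point with positive probability.

By squeezing, $S$ itself shrinks to a point with positive probability. By ergodicity of the stream, this almost surely happens when the maps are composed from some time onward. Since the earlier maps send $S$ into $S$, it then happens from time zero.

*CUD streams.* Let $H_n(U_1,\dots,U_n)=\max_xh(\varphi_n(x))$. This function is bounded and almost everywhere continuous, and $h(X_i)\le H_n(U_{i-n+1},\dots,U_i)$. For a CUD stream, the upper limit of the sample mean is therefore at most $EH_n$. Because the diameter tends to zero, $EH_n\to\int h\,d\pi$. Apply the same argument to $-h$. ■

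**Comment 6.1:** Suppose that such an $S$ is centrally symmetric. The antithetic run of Chen and Schmeiser [1992, Section 7.2] is the reflection of a run on the original stream. So, with an i.i.d. stream, the midpoint of an antithetic pair converges to the center for any two starting points.

## 7 A Measure-Preserving Sampler

Murray and Elliott [2012] and Neal [2012] carry an auxiliary uniform variable, so that each update preserves the target whatever number is supplied. In our notation their modification is as follows.

**Algorithm Measure-Preserving Sampler**

Add $Q\in[0,1)$ to the state of either sampler, and replace each move by these steps.

- step 1. Compute $q=t_-/(t_++t_-)$ at the current point.
- step 2. Read $u$, and make the move (2.1) with the number $(u+Q)\bmod1$.
- step 3. Set $Q=q$.

**Proposition 7.1** *Let $S$ be any convex body, and let $(X_0,Q_0)$ have a density. For either modified sampler, every CUD stream and every continuous $h$, the sample mean converges in probability to $\int h\,d\pi$.*

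Proof: On each line the move is $(q,Q)\mapsto((u+Q)\bmod1,\ q)$. It preserves the product $\nu$ of $\pi$ and Lebesgue measure, for every fixed $v$ and $u$. By absolute continuity, it suffices to start from $\nu$.

Let $\Gamma_m(U_1,\dots,U_m)$ be the $L^1(\nu)$ error of the mean of $m$ iterations. It is bounded. By dominated convergence it is continuous wherever the directions are nonzero.

By invariance and the triangle inequality, the $L^1$ error after $n$ iterations is at most the average of $\Gamma_m$ over successive blocks, plus $O(m/n)$. For a CUD stream that average tends to $E\Gamma_m$. With an i.i.d. stream the points form the ordinary ergodic chain, so $E\Gamma_m\to0$ as $m\to\infty$. ■

## Appendix A: Proof of Proposition 3.1

Let $\epsilon>0$ be small; it is fixed at the end. For given $L$ and $r$, let $q(x)$ be the supremum, over unit $\xi\in V$, of the probability that at least one of the following occurs:

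- one of $\varphi_1,\dots,\varphi_L$ is not affine on the ball of radius $r$ about $x$;
- $|D_L(x)\xi|<e^{\lambda L}$.

Almost every point is interior to an affine piece. By (A1) and (A3), we can choose $L$ large and then $r$ small so that Assumption B applies and

$$e^{\lambda L/2}\ge2,\qquad\sup_x\|P^L(x,\cdot)-\pi\|_{TV}\le\epsilon,\qquad\int q\,d\pi\le2\epsilon .$$

We construct nested segments $\tau_0\supset\tau_1\supset\cdots$ of starting points. The map $\varphi_{jL}$ will be affine on $\tau_j$, and its image $\sigma_j$ will have length at most $r$. Begin with an interior segment $\tau_0$ of length $r$ parallel to $V$. Stage $j$ has four steps.

1. Halve $\tau_j$, and draw the numbers for the next $L$ iterations.
2. With probability $3/4$, choose the half on which $M_{(j+1)L}$ has the larger average. Otherwise choose the other half.
3. Choose a uniform point in that half and follow it for the $L$ iterations. At each iteration keep only the maximal affine subsegment that contains it.
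4. Cut the final image into the fewest equal parts of length at most $r$. Keep the part $\sigma_{j+1}$ that contains the final point, and call that point $Z_{j+1}$.

*The gain.* Let $m_j$ be the average of $M_{jL}$ over $\tau_j$, and let $\Delta$ be the difference of the two averages in step 2. Steps 3 and 4 choose a subsegment with probability proportional to its length. Each $M_n(x)$ is a martingale. Hence

$$Em_{j+1}-Em_j=\tfrac14E|\Delta| .$$

Given the past, $\Delta$ is a constant $b$, plus $\Delta_{\sigma_j}(U_{jL+1})$, plus later martingale increments. By Jensen's inequality its conditional mean absolute value is at least $E|b+\Delta_{\sigma_j}|$. This is at least $|b|$, and therefore at least $\frac12E|\Delta_{\sigma_j}|$. By Assumption B there is $c_1>0$ with

$$Em_{j+1}-Em_j\ge c_1\Pr\big(|\sigma_j|\ge r/2,\ Z_j\in S_r\big),\qquad j\ge1. \tag{A.1}$$

*The position.* Given the past, consider the joint law of the chosen point and the new numbers. Its density is between $1/2$ and $3/2$ with respect to a uniform point of $\tau_j$ and independent numbers. Therefore

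$$\Pr(Z_{j+1}\in S_r)\ge\frac{\beta-\epsilon}2,\qquad E\,q(Z_{j+1})\le5\epsilon. \tag{A.2}$$

*The length.* Call stage $j$ *good* if its iterations never cut $\sigma_j$ and together stretch it by a factor at least $e^{\lambda L}$. By (A.2), each stage $j\ge1$ is bad with probability at most $5\epsilon$.

An iteration cuts a segment into a bounded number of pieces. So the logarithm of the relative length of the piece containing a uniform point has a bounded second moment. Let $Y_j\ge0$ be the total loss of log-length in step 3, from cutting and from contraction. By (A2) and the density bound, $\|Y_j\|_2\le CL$, where $C$ does not depend on $\epsilon$, $L$ or $r$.

Put $b_j=\max\big(\log(r/(2|\sigma_j|)),0\big)$. A cut in step 4 leaves a length above $r/2$. Hence $b_{j+1}\le b_j+\log2+Y_j$ at every stage, and $b_{j+1}\le\max(b_j-\lambda L/2,\,0)$ at a good stage. Thus

$$b_{j+1}-b_j\le-\frac{\lambda L}2\,1\{\text{good},\ b_{j+1}>0\}+(\log2+Y_j)\,1\{\text{bad}\}.$$

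Take expectations, apply Cauchy–Schwarz to the last term, and sum. Since $b_j\ge0$,

$$\limsup_N\frac1N\sum_{j\le N}\Pr(|\sigma_j|<r/2)\le5\epsilon+\frac{C\sqrt\epsilon}{\lambda}.$$

Fix $\epsilon\le\beta/4$ so small that the right side is at most $\beta/8$. By (A.2), the probabilities in (A.1) then have lower long-run average at least $\beta/4$. So $\liminf_jEm_j/j>0$. Finally, $\max_xM_{jL}(x)\ge m_j$, and $d$ is bounded. ■
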